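\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eg}{\varepsilon_g}
\newcommand{\eH}{\varepsilon_H}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\St}{\mathrm{St}}

\begin{document}

\title{Sharp Complexity of Inexact Adaptive Cubic Regularization\\ on Compact Manifolds and Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact Riemannian adaptive cubic regularization algorithm under the Cauchy and eigenpoint conditions is known to stop within $O(\eg^{-2}+\eH^{-3})$ iterations. Its exact worst-case order is determined here on every compact manifold of dimension $p\ge2$ and for every retraction. The known bound is sharp if and only if $p\ge5$. For joint diagonalization on a fixed Stiefel manifold, the algorithm needs only $O(\eg^{-1}+\eH^{-3/2})$ iterations, uniformly in the data. This is the square root of the known bound, and it is attained when there are at least seven columns. The order $\eg^{-2}$ reappears, up to logarithms, for matrices of size $O(\log(1/\eg))$.
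\end{abstract}

\noindent\textbf{Keywords:} compact manifolds; inexact adaptive cubic regularization; Cauchy point; eigenpoint; iteration complexity; joint diagonalization

\section{Introduction}

Let $\M$ be a Riemannian manifold, and consider the problem
\begin{equation}\label{P}
\min_{x\in\M} f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
When $n$ is large, second-order methods estimate the derivatives from samples and solve their sub-problems only roughly. In adaptive cubic regularization \cite{CGT11}, the cheapest standard requirement is that a step reduce the model at least as much as the Cauchy point and an eigenpoint do. Under this requirement, Xu et al.\ \cite{Xu} proved that
\begin{equation}\label{known}
O(\eg^{-2}+\eH^{-3})
\end{equation}
iterations with inexact Hessians suffice for $(\eg,\eH)$-optimality. Inexact gradients are treated in \cite{Yao}, and a Riemannian trust-region counterpart in \cite{KM}. Li and Wang \cite{LW} established \eqref{known} on manifolds with both derivatives inexact. They verify their smoothness assumption on compact manifolds, and they apply the algorithm to joint diagonalization (JD) on the Stiefel manifold $\St(r,d)$.

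The exponents in \eqref{known} are those of the classical slow examples \cite{CGT10,CGT12}. In these examples the iterates leave every bounded set as the tolerances decrease, while the lower bounds of \cite{CDHS} use a growing dimension. Neither is possible on a fixed compact manifold. We therefore ask how many iterations the algorithm of \cite{LW} can really take on such a manifold, and on the JD problem in particular.

For objectives with bounded derivatives up to order three, Theorem \ref{main} shows that the worst case on any compact manifold of dimension $p$ has exactly the order
\begin{equation}\label{answer}
\Phi_p(\eg,\eH):=
\begin{cases}
\eg^{-1}+\eH^{-2}, & p=2,\\
\eg^{-3/2}+\eH^{-3}\log^{-3}(1/\eH), & p=3,\\
\eg^{-2}\log^{-3}(1/\eg)+\eH^{-3}, & p=4,\\
\eg^{-2}+\eH^{-3}, & p\ge5.
\end{cases}
\end{equation}
For JD with fixed $d\ge r\ge7$, Theorem \ref{jd} shows that the worst case over all normalized data has exactly the order $\eg^{-1}+\eH^{-3/2}$. The upper bound holds for all $r$ and $d$. Theorem \ref{logdim} shows that its constant cannot be polynomial in $d$.

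Among earlier results, the closest are the following. Agarwal et al.\ \cite{ABBC} obtain $O(\eg^{-3/2})$ iterations on manifolds when the step is nearly stationary for the model. By \eqref{answer}, the Cauchy condition already gives this dependence on $\eg$ if $p\le3$. Josz \cite{Josz} proves that the gradient method, on a fixed definable function with bounded gradient trajectories, reduces the smallest gradient norm at the rate $o(1/k)$. This anticipates the term $\eg^{-1}$ in our upper bound for JD, though not the curvature term or the lower bounds. The query complexity of stationary points in fixed dimension \cite{Vav,BM,Fixed} is a different question, since it concerns the best possible algorithm.

Our upper bounds count nearly critical values, as in Yomdin's quantitative Sard theorem \cite{Yom}. Applied directly, that theorem gives $\eg^{-(p+1)/2}$. We gain one dimension from a property of the Cauchy point: it is short only where the Hessian is large, and there the nearly critical points lie close to a hypersurface. The lower bounds combine Whitney's example \cite{Whi} and Akaike's zigzag \cite{Aka} with a mechanism that makes eigenpoints fail the ratio test.

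Section 2 collects notation and two auxiliary lemmas. Section 3 states the algorithm and proves \eqref{answer}. Section 4 treats joint diagonalization.

\section{Notation and Preliminaries}

We refer to \cite{AMS} for the basic notions. Throughout, $\M$ is a smooth compact Riemannian manifold without boundary, of dimension $p$. We fix a smooth retraction $R:T\M\to\M$, so $R_x(0)=x$ and $DR_x(0)=\mathrm{Id}$. It need not be of second order. For $f\in C^3(\M)$, let $\|f\|_3$ be the largest supremum norm of $f$ and its covariant derivatives up to order three. Euclidean norms and derivatives in a chart are written $|\cdot|$, $\nabla f$ and $\nabla^2f$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\M$, $R$, the bound on $\|f\|_3$ and the fixed parameters of the algorithm, but never on $\eg$ or $\eH$. We write $a\asymp b$ if $cb\le a\le Cb$.

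Put $g=\grad f(x)$. For all $\eta\in T_x\M$,
\begin{equation}\label{taylor}
\big|f(R_x\eta)-f(x)-\langle g,\eta\rangle-\tfrac12\langle\Hess f(x)[\eta],\eta\rangle\big|\le C\|g\|\|\eta\|^2+C\|\eta\|^3 .
\end{equation}
For $\|\eta\|\le1$ this is Taylor's formula, since the Hessian of $f\circ R_x$ at $0$ differs from $\Hess f(x)$ by $O(\|g\|)$. For $\|\eta\|\ge1$ it follows from boundedness. For small $\eta$ we also have
\begin{equation}\label{taylorg}
P\grad f(R_x\eta)=g+\Hess f(x)[\eta]+O(\|\eta\|^2),
\end{equation}
where $P$ is parallel transport to $x$ along the minimal geodesic.

\begin{definition}[chain]
A sequence $z_0,\dots,z_J\in\IR^q$ is an \emph{$A$-chain} if $|i-j|\le A|z_i-z_j|^3$ for all $i,j$. For $K\ge2$, set
\[
\Lambda_q(K):=K^q\ \ (q=1,2),\qquad \Lambda_3(K):=(K/\log K)^3,\qquad \Lambda_q(K):=K^3\ \ (q\ge4).
\]
\end{definition}

The next two lemmas are tools. They are discrete counterparts of Whitney's extension theorem, of his example \cite{Whi}, and of the endpoint Sard theorem of Bates \cite{Bat}. We prove them in the form needed. Their constants depend only on $A$ and $q$.

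\begin{lemma}\label{ext}
Let $z_0,\dots,z_J$ be an $A$-chain and $\delta(x):=\min_j|x-z_j|$. There is $u\in C^\infty(\IR^q)$ with $u(z_j)=j$ and $|\nabla^iu|\le C\delta^{3-i}$ for $i=1,2,3$.
\end{lemma}

\begin{proof}
Take a Whitney partition of unity $\{\varphi_\iota\}$ on the complement of the chain \cite[Chapter VI]{Stein}. The supports have bounded overlap. If $x\in\operatorname{supp}\varphi_\iota$, this support has diameter at most $C\delta(x)$, and $|\nabla^i\varphi_\iota(x)|\le C\delta(x)^{-i}$.

Let $z_{j(\iota)}$ be a point of the chain nearest to $\operatorname{supp}\varphi_\iota$, and put $u=\sum_\iota j(\iota)\varphi_\iota$. If $z_j$ is nearest to $x\in\operatorname{supp}\varphi_\iota$, then $|z_{j(\iota)}-z_j|\le C\delta(x)$, so $|j(\iota)-j|\le C\delta(x)^3$. The identity $u-j=\sum_\iota(j(\iota)-j)\varphi_\iota$ now gives the bounds, and shows that $u=j$ near $z_j$.
\end{proof}

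\begin{lemma}\label{chain}
{\rm(i)} An $A$-chain in $\IR^q$ of diameter at most $K$, where $K\ge2$, has $J\le C\Lambda_q(K)$.

{\rm(ii)} For some $A=A(q)$ and all large $K$, there is an $A$-chain in $\mathbb Z^q\cap[0,K]^q$ with $|z_{j+1}-z_j|=1$ and $J\ge c\Lambda_q(K)$.
\end{lemma}

\begin{proof}
(i) The points are $A^{-1/3}$-separated, and $J\le AK^3$. This settles $q\ne3$. Let $q=3$ and $J\ge8$, and take $u,\delta$ from Lemma \ref{ext}. For $i\ge1$ with $8^i\le J$, define
\[
W_i:=\inf_I\,8^{-i}\operatorname{vol}\{\delta\le2^i,\ u\in I\},
\]
where $I\subset[0,J]$ runs over half-open intervals of length $8^i$. Since $|u-j|\le1$ on a ball of radius $c$ about $z_j$, we have $W_1\ge c$.

Let $i\ge2$ and $|I|=8^i$, and let $I'$ be the concentric interval of length $8^{i-1}$. Multiply a cutoff of $\delta$ by a cutoff of $u$. This gives a Lipschitz function $\phi$ that equals $1$ on $\{\delta\le2^{i-1},u\in I'\}$, vanishes outside $\{\delta\le2^i,u\in I\}$, and satisfies $|\nabla\phi|\le C8^{-i}\delta^2$. The Sobolev inequality $\|\phi\|_{L^{3/2}}\le C\|\nabla\phi\|_{L^1}$ in $\IR^3$ yields
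\[
\int_{\{\delta\le2^i,\ u\in I\}}4^{-i}\delta^2\,dx\ge cW_{i-1}^{2/3}|I| .
\]
By additivity, the same holds when $|I|=8^l$ with $l\ge i$. Sum over $2\le i\le l$. The integrands add up to at most $4/3$ at each point, so
\[
W_l\ge c\sum_{i=1}^{l-1}W_i^{2/3}.
\]
Since $\sum_{i<l}i^2\ge l^3/8$ for $l\ge2$, induction gives $W_l\ge c'l^3$ with a small $c'>0$. Take the largest $l$ with $8^l\le J$. Then
\[
c'l^38^l\le\operatorname{vol}\{\delta\le2^l\}\le C(K+J^{1/3})^3\le CK^3 .
\]
Thus $J\log^3J\le CK^3$, which implies (i).

(ii) We may assume $q\le4$. Order $\{0,\dots,2^l-1\}^q$ along a discrete Hilbert curve \cite{AN}: consecutive points are neighbours, and each dyadic subcube is traversed in one stretch. Put $a_j=\lceil2^{qj/3}\rceil$. Define $\theta(0)=0$ and $\theta(i)-\theta(i-1)=a_j$, where $2^j$ is the largest power of two dividing $i$. Apply $\theta$ to each coordinate, join consecutive points by edges, and let $z_0,\dots,z_J$ be the lattice points along this polygon.

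Call the convex hull of the image of a dyadic subcube of side $2^j$ a \emph{$j$-box}. Distinct $j$-boxes are at least $a_j$ apart in the maximum norm. The length $\mathcal L_j$ of the stretch in a $j$-box satisfies
\[
\mathcal L_0=0,\qquad \mathcal L_{j+1}=2^q\mathcal L_j+(2^q-1)a_j .
\]
Hence $\mathcal L_j\asymp2^{qj}\asymp a_{j-1}^3$ for $j\ge1$.

Given $i,i'$, put $D=|z_i-z_{i'}|_\infty$. Let $j<l$ be least with $a_j>3D$, and let $j=l$ if there is no such index. Suppose first that one of the two points lies on an edge between two $j$-boxes, farther than $D$ from both ends. The other point then lies on a parallel edge spanning the same gap of $\theta$. Corresponding ends of these edges are within $D<a_j$, so they join the same two boxes. Only one edge does so, and therefore $|i-i'|\le D$.

Otherwise, each of the two points is within $D$ steps of the stretch in some $j$-box. These boxes are within $3D$ of each other, so they coincide. Hence $|i-i'|\le2D+\mathcal L_j\le CD^3$, and the sequence is a chain.

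Finally, $J=\mathcal L_l\asymp2^{ql}$. The side $\sum_{j<l}2^{l-1-j}a_j$ of the whole box has order $2^l$ for $q\le2$, order $l2^l$ for $q=3$, and order $2^{4l/3}$ for $q=4$. Take the largest $l$ for which the side is at most $K$.
\end{proof}

\section{Sharp complexity of the inexact Riemannian adaptive cubic regularization algorithm}

Fix $\rho_{TH}\in(0,1)$, $\gamma>1$, $\sigma_0>0$ and $\nu\in(0,1]$. The following is Algorithm 3.1 of \cite{LW}.

\begin{algorithm}\label{alg}
Given $x_0\in\M$ and $\eg,\eH\in(0,1)$, repeat for $k=0,1,\dots$:

\noindent\textbf{Step 1.} Form an approximate gradient $G_k$ and a self-adjoint approximate Hessian $H_k$ at $x_k$.

\noindent\textbf{Step 2.} Stop if $\|G_k\|\le\eg$ and $\lambda_{\min}(H_k)\ge-\eH$.

\noindent\textbf{Step 3.} Choose an approximate minimizer $\eta_k\in T_{x_k}\M$ of
\[
m_k(\eta):=\langle G_k,\eta\rangle+\tfrac12\langle H_k[\eta],\eta\rangle+\tfrac13\sigma_k\|\eta\|^3 .
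\]

\noindent\textbf{Step 4.} Let $\rho_k:=(f(x_k)-f(R_{x_k}\eta_k))/(-m_k(\eta_k))$. If $\rho_k\ge\rho_{TH}$, the iteration is \emph{successful}: put $x_{k+1}=R_{x_k}\eta_k$ and $\sigma_{k+1}=\sigma_k/\gamma$. Otherwise put $x_{k+1}=x_k$ and $\sigma_{k+1}=\gamma\sigma_k$.
\end{algorithm}

The \emph{Cauchy point} $\eta_k^C$ minimizes $m_k$ on $\{-\alpha G_k:\alpha\ge0\}$. If $\lambda_{\min}(H_k)<0$, an \emph{eigenpoint} $\eta_k^E$ is a minimizer of $m_k$ on a line $\IR v$, where $\|v\|=1$ and $\langle H_k[v],v\rangle\le\nu\lambda_{\min}(H_k)$. Set
\[
g_k:=\grad f(x_k),\qquad \omega:=\min\{\eg^{2/3},\eH\},\qquad \tau:=\min\{\eg/2,\eH^2\}.
\]
We work under three assumptions, where $\kappa\in(0,1/4]$ is the constant from Lemma \ref{dec} below.

\medskip
\noindent\textbf{(A1)} $\|f\|_3\le B$.

\noindent\textbf{(A2)} $\|G_k-g_k\|\le\kappa\omega^2$ and $\|H_k-\Hess f(x_k)\|\le\kappa\omega$.

\noindent\textbf{(A3)} $m_k(\eta_k)\le m_k(\eta_k^C)$, and $m_k(\eta_k)\le m_k(\eta_k^E)$ whenever $\lambda_{\min}(H_k)<0$.

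\begin{remark}
Assumption (A3) is (A4) of \cite{LW}. The errors allowed by (A2) are of at least the order allowed there. However, we measure the Hessian error in the operator norm, whereas \cite{LW} measures it along $\eta_k$. Under (A2), the final point satisfies $\|\grad f\|\le2\eg$ and $\lambda_{\min}(\Hess f)\ge-2\eH$.
\end{remark}

Evaluate $m_k$ at distance $\|G_k\|/(\|H_k\|+\sqrt{\sigma_k\|G_k\|})$ along $-G_k$, and at distance $\nu|\lambda_{\min}(H_k)|/\sigma_k$ along $\pm v$. This gives the standard estimates (compare \cite{CGT11,Xu})
\begin{equation}\label{model}
-m_k(\eta_k^C)\ge\frac{\|G_k\|^2}{2(\|H_k\|+\sqrt{\sigma_k\|G_k\|})},\qquad
-m_k(\eta_k^E)\ge\frac{\nu^3|\lambda_{\min}(H_k)|^3}{6\sigma_k^2}.
\end{equation}

\begin{lemma}\label{dec}
There is $\kappa>0$, independent of $\eg$ and $\eH$, such that the following holds under {\rm(A1)--(A3)}. The total number of iterations is at most $C$ plus twice the number of successful ones. At a successful iteration, $D_k:=f(x_k)-f(x_{k+1})$ satisfies:

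{\rm(a)} $D_k\ge c\omega^3$;

{\rm(b)} $D_k\ge c\|g_k\|^2/(\|\Hess f(x_k)\|+\|g_k\|^{1/2})$ if $\|g_k\|\ge\tau$;

{\rm(c)} $D_k\ge c\eH^3$ if $\|g_k\|<\eg/2$.
\end{lemma}

\begin{proof}
Write $s=\|\eta_k\|$, $t=\|G_k\|$ and $\sigma=\sigma_k$. Both $t$ and $\|H_k\|$ are bounded. If $\sigma$ exceeds a large constant, then \eqref{taylor} and maximization over $s$ give
\begin{align*}
f(R_{x_k}\eta_k)-f(x_k)-m_k(\eta_k)&\le\kappa\omega^2s+C(\kappa\omega+t)s^2-\tfrac16\sigma s^3\\
&\le C(\kappa^{3/2}\omega^3+t^3\sigma^{-2}).
\end{align*}
For such $\sigma$, \eqref{model} gives $-m_k(\eta_k)\ge ct^2\sigma^{-1/2}$. Since the stopping test failed, it also gives $-m_k(\eta_k)\ge c\omega^3\sigma^{-2}$. Hence
\[
1-\rho_k\le C(\kappa^{3/2}\sigma^2+\sigma^{-3/2}),
\]
with $C$ independent of $\kappa$. Choose $\sigma_*\ge\sigma_0$ large and then $\kappa$ small, so that every iteration with $\sigma_k\in[\sigma_*,\gamma\sigma_*]$ succeeds. By induction, $\sigma_k\le\gamma\sigma_*$ for all $k$. Thus failures outnumber successes by at most $\log_\gamma(\gamma\sigma_*/\sigma_0)$, and (a) follows from \eqref{model}.

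Next, $\omega^2\le2\tau$ gives $\|G_k-g_k\|\le\tau/2$. If $\|g_k\|\ge\tau$, then $t\asymp\|g_k\|$ and $\|H_k\|\le\|\Hess f(x_k)\|+\|g_k\|^{1/2}$, which proves (b). If $\|g_k\|<\eg/2$, then $t\le\eg$ and so $\lambda_{\min}(H_k)<-\eH$, which proves (c).
\end{proof}

The values $f(x_k)$ do not increase. So among successful iterations with $D_k\ge D$, at most $1+a/D$ have $f(x_k)$ in a given interval of length $a$. To use this, cover $\M$ by finitely many coordinate unit balls, each lying in a chart defined near the concentric closed ball of radius $2$.

\begin{lemma}\label{cover}
Assume {\rm(A1)}. Let $X$ be a subset of one of these balls of radius $2$, with $|\nabla f|\le\ell^2$ on $X$. Suppose that $\pi:X\to\IR^q$ has image of diameter at most $K\ell$, where $K\ge2$, and that
\begin{equation}\label{proj}
|x-x'|\le C(|\pi x-\pi x'|+\ell)\qquad\forall x,x'\in X.
\end{equation}
Then $f(X)$ is covered by $O(\Lambda_q(K))$ intervals of length $\ell^3$.
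\end{lemma}

\begin{proof}
The trapezoidal rule on the segment $[x,x']$ gives
\[
|f(x)-f(x')|\le\ell^2|x-x'|+C|x-x'|^3\le C'(|\pi x-\pi x'|^3+\ell^3).
\]
Take a maximal $2C'\ell^3$-separated subset $f(x^0)<\dots<f(x^J)$ of $f(X)$, and put $z_j=\pi x^j/\ell$. Then $2|i-j|\le|z_i-z_j|^3+1$, so $(z_j)$ is a $1$-chain. Apply Lemma \ref{chain}(i).
\end{proof}

The next lemma contains the gain of one dimension.

\begin{lemma}\label{count}
Assume {\rm(A1)--(A3)} and $2\le p\le4$. For $\tau\le t\le1/4$, at most $Ct^{-1/2}\Lambda_{p-1}(t^{-1/2})$ successful iterations have $\|g_k\|\ge t$.
\end{lemma}

\begin{proof}
We count such iterations with $x_k$ in one coordinate unit ball. By Lemma \ref{dec}(b), only $O(1)$ have $|\nabla f(x_k)|>1/4$. It suffices to show that $O(\ell^{-1}\Lambda_{p-1}(1/\ell))$ have $\ell^2/4<|\nabla f(x_k)|\le\ell^2$, and then to sum over dyadic $\ell\in[c\sqrt t,1/2]$.

Put $h(x)=\ell+|\nabla^2f(x)|$, using the operator norm. These iterations satisfy $D_k\ge c\ell^4/h(x_k)$. Choose $c_0\le1/5$ so small that, for each $y$ in the unit ball, the ball of radius $5c_0h(y)$ about $y$ lies in the ball of radius $2$ and $|\nabla^2f-\nabla^2f(y)|\le h(y)/4$ on it. Vitali's lemma gives disjoint balls with centres $y_i$ and radii $c_0h_i$, where $h_i=h(y_i)$, whose fivefold dilates $B_i$ cover the unit ball. Comparing volumes,
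\begin{equation}\label{vol}
\sum_i h_i^p\le C .
\end{equation}

Let $X_i=\{x\in B_i:|\nabla f(x)|\le\ell^2\}$. Let $e$ be a unit eigenvector of $\nabla^2f(y_i)$ whose eigenvalue has modulus $h_i-\ell$, and let $\pi$ be the projection onto $e^\perp$. For $x,x'\in X_i$,
\[
2\ell^2\ge|\langle e,\nabla f(x)-\nabla f(x')\rangle|\ge(h_i-\ell)|\langle e,x-x'\rangle|-\tfrac14h_i|x-x'| .
\]
If $h_i\ge2\ell$, this implies $|\langle e,x-x'\rangle|\le|\pi x-\pi x'|+4\ell$. If $h_i<2\ell$, then $B_i$ has diameter at most $4\ell$. So \eqref{proj} holds in both cases, with $q=p-1$.

By Lemma \ref{cover}, $f(X_i)$ is covered by $O(\Lambda_{p-1}(2h_i/\ell))$ intervals of length $\ell^3$. Each accounts for $O(h_i/\ell)$ of the iterations in $B_i$. Thus $B_i$ contributes at most
\[
C(h_i/\ell)\,\Lambda_{p-1}(2h_i/\ell)
\]
iterations. For $p\le3$, the sum is $O(\ell^{-p})$ by \eqref{vol}. For $p=4$, the balls with $h_i\ge\sqrt\ell$ contribute $O(\ell^{-4}\log^{-3}(1/\ell))$. The iterations in the remaining balls have $D_k\ge c\ell^{7/2}$, so there are $O(\ell^{-7/2})$ of them in total.
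\end{proof}

For the lower bounds we need to know how long the zigzag of steepest descent \cite{Aka} survives perturbation. A \emph{Cauchy step} is the move $x\mapsto R_x(\eta^C)$, computed with exact derivatives.

\begin{lemma}\label{zig}
Let $L\ge1$, $\|f\|_3\le L$ and $0<t\le\beta$. Suppose that on the ball of radius $t/(L\beta)$ about $\bar x$ there are a unit vector field $e$ and a function $h$ with
\[
\|\nabla e\|\le L,\qquad 1/L\le h\le L,\qquad \|\Hess f-h\,e\otimes e\|\le L\beta .
\]
Suppose also that the components of $\grad f(\bar x)$ along $e$ and orthogonal to $e$ have norms in $[t/L,Lt]$.

If $\beta$ is small, then the first $\lfloor c/\beta\rfloor$ Cauchy steps from $\bar x$, with arbitrary parameters $\sigma\in(0,L]$, stay in the ball and are successful. At every point visited, $\|\grad f\|\asymp t$ and $-m(\eta^C)\asymp t^2$. The constants depend only on $L$, $\M$, $R$ and $\rho_{TH}$.
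\end{lemma}

\begin{proof}
Write the current gradient as $g=ae+b$ with $b\perp e$, and let $H$ be the current Hessian. Suppose that
\begin{equation}\label{ind}
t/(2L)\le\|b\|\le2Lt,\qquad 1/(2L^2)\le|a|/\|b\|\le2L^2 .
\end{equation}
Then $\langle H[g],g\rangle=ha^2+O(\beta t^2)\asymp t^2$. The Cauchy point $-\alpha g$ satisfies $\|g\|^2=\alpha\langle H[g],g\rangle+\sigma\alpha^2\|g\|^3$. Hence
\[
\alpha=\frac{a^2+\|b\|^2}{ha^2}+O(\beta),\qquad -m(\eta^C)=\tfrac12\alpha\|g\|^2+O(t^3)\asymp t^2 .
\]
By \eqref{taylor}, the ratio is $1+O(t)$, so the step is successful.

By \eqref{taylorg}, the new gradient, transported back, is $-(\|b\|^2/a)e+b+O(\beta t)$. The field $e$ changes by $O(t)$. The new components therefore satisfy
\[
\|b^+\|=\|b\|(1+O(\beta)),\qquad \frac{|a^+|}{\|b^+\|}=\frac{\|b\|}{|a|}(1+O(\beta)).
\]
Each step has length $O(t)$. For small $c$, induction shows that \eqref{ind} persists for $\lfloor c/\beta\rfloor$ steps and that these steps stay in the ball.
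\end{proof}

\begin{lemma}\label{lower}
Let $p\ge2$. There is $B_0$ with the following property. For all small $\eg,\eH$, there are two objectives with $\|f\|_3\le B_0$, and runs on them with exact derivatives that satisfy {\rm(A3)}, whose lengths are at least
\[
\text{\rm(a) }\ c\,\eg^{-1/2}\Lambda_{p-1}(\eg^{-1/2})\qquad\text{and}\qquad\text{\rm(b) }\ c\,\Lambda_p(\eH^{-1}),
\]
respectively.
\end{lemma}

\begin{proof}
Fix a bounded chart about $0$ in which the metric is within $1/100$ of the Euclidean one. For small $\ell$, take the chain of Lemma \ref{chain}(ii) with $K=c/\ell$, so that the points $\ell z_j$ lie well inside the chart. Let $u$ be given by Lemma \ref{ext}. Let $\chi_j$ be the translate to $z_j$ of a fixed smooth cutoff that equals $1$ for $|z|\le1/4$ and $0$ for $|z|\ge1/3$.

Given constants $a,a'$ and quadratic polynomials $P_j$ with uniformly bounded coefficients, define $\psi$ by
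\begin{equation}\label{psi}
\ell^{-3}\psi(\ell z)=\sum_{j<J}\chi_j(z)\big(P_j(z-z_j)-aj\big)+\Big(1-\sum_{j<J}\chi_j(z)\Big)\big(a'-au(z)\big).
\end{equation}
By Lemma \ref{ext}, $\psi$ and its derivatives up to order three are bounded on the chart, uniformly in $\ell$. Each objective below is extended to $\M$ by a fixed cutoff, which gives $B_0$.

(a) Write $x=(y,z)\in\IR\times\IR^{p-1}$ and take $q=p-1$, $a=1$, $a'=0$ and $P_j(v)=\frac12|v-z_{j+1}+z_j|^2$. Let $f=\frac12y^2+\psi(z)$ and $\bar x_j=(\ell^2,\ell z_j)$. For $j<J$ and $|z-\ell z_j|\le\ell/4$,
\[
f=\tfrac12y^2+\tfrac\ell2|z-\ell z_{j+1}|^2-j\ell^3,\qquad \Hess f=dy^2+\ell|dz|^2+O(|\nabla f|).
\]
Lemma \ref{zig} applies at $\bar x_j$ with $t=\ell^2$, $\beta=\ell$ and $e=\grad y/\|\grad y\|$. It gives $\lfloor c/\ell\rfloor$ successful Cauchy steps along which $\|\grad f\|\asymp\ell^2$. At these points the Hessian is positive definite, so Cauchy steps satisfy (A3). With $\ell=C\sqrt{\eg}$ and $C$ large, the algorithm does not stop.

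After these steps we are at a point $x=(y,z)$ with $y=O(\ell^2)$, and $v:=\ell z_{j+1}-z$ has $|v|\asymp\ell$. Moreover $\sigma_k\le\sigma_0\gamma^{-\lfloor c/\ell\rfloor}=O(\ell)$. If $j+1<J$, take the step $\eta=R_x^{-1}(\bar x_{j+1})=(0,v)+O(\ell^2)$. Then
\[
-m_k(\eta)=\tfrac\ell2|v|^2+O(\ell^4),\qquad f(x)-f(\bar x_{j+1})=\tfrac\ell2|v|^2+\tfrac12\ell^3+O(\ell^4).
\]
The Cauchy point reduces the model by only $O(\ell^4)$. So this step satisfies (A3) and is successful. Starting at $\bar x_0$ and repeating gives at least $cJ/\ell$ iterations.

(b) Take $q=p$, $\ell=2\eH/\sigma_0$, $a=\sigma_0$ and $\bar x_j=\ell z_j$. Let $\zeta_j=R_{\bar x_j}^{-1}(\bar x_{j+1})$ and $s_j=\|\zeta_j\|\in[0.9\ell,1.1\ell]$. Choose $P_j(v)=-\frac{\sigma_0s_j}{2\ell}\|v\|_{\bar x_j}^2$ and $f=\psi$. For $j<J$,
\[
f(\bar x_j)=-\sigma_0j\ell^3,\qquad \grad f(\bar x_j)=0,\qquad \Hess f(\bar x_j)=-\sigma_0s_j\,\mathrm{Id}.
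\]
The algorithm does not stop at $\bar x_j$. Every tangent vector there of norm $\sigma_0s_j/\sigma_k$ is a global minimizer of $m_k$, and so satisfies (A3).

If $\sigma_k=\sigma_0$ and $j+1<J$, take the step $\zeta_j$. The model decreases by $\sigma_0s_j^3/6\le\sigma_0\ell^3$, so the step succeeds and the parameter becomes $\sigma_0/\gamma$.

If $\sigma_k=\sigma_0/\gamma$, consider the image under $R_{\bar x_j}$ of the sphere of radius $\gamma s_j$. It is connected and has diameter greater than $\ell$. It therefore contains a point outside all the disjoint closed balls of radius $\ell/3$ about the points $\bar x_i$. By \eqref{psi}, at this point $f\ge f(\bar x_j)+(a'-C)\ell^3$, with $C$ independent of $a'$. Choose $a'>C$ and propose this point. The step fails and the parameter returns to $\sigma_0$. The run thus visits $\bar x_0,\dots,\bar x_{J-1}$.
\end{proof}

Let $N_B(\eg,\eH)$ be the largest number of iterations of Algorithm \ref{alg}, over all objectives, initial points and runs that satisfy (A1)--(A3).

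\begin{theorem}[sharp complexity of Algorithm \ref{alg}]\label{main}
Let $p\ge2$ and $B\ge B_0$. For all sufficiently small $\eg$ and $\eH$,
\[
N_B(\eg,\eH)\asymp\Phi_p(\eg,\eH),
\]
where $\Phi_p$ is defined in \eqref{answer}.
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{lower}. For the upper bound it suffices, by Lemma \ref{dec}, to count successful iterations.

If $p\ge5$, use Lemma \ref{dec}(a).

If $p=4$, use Lemma \ref{count} with $t=\eg/2$, and Lemma \ref{dec}(c) for the remaining iterations.

If $p=3$, let $t=\min\{\eg/2,\eH\}$. By Lemma \ref{count}, $O(t^{-3/2})$ iterations have $\|g_k\|\ge t$. The others have $\|g_k\|\le\eH$ and $D_k\ge c\eH^3$. Apply Lemma \ref{cover} with $\pi=\mathrm{Id}$ and $\ell=C\sqrt{\eH}$. Their values lie in $O(\eH^{-3/2}\log^{-3}(1/\eH))$ intervals of length $O(\eH^{3/2})$, and each interval accounts for $O(\eH^{-3/2})$ iterations.

If $p=2$, then $O(1/\tau)$ iterations have $\|g_k\|\ge\tau$, by Lemma \ref{count}. By Lemma \ref{cover}, the values of the others lie in $O(1/\tau)$ intervals of length $O(\tau^{3/2})=O(\eH^3)$. By Lemma \ref{dec}(c), each interval accounts for $O(1)$ iterations.
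\end{proof}

Since the runs in Lemma \ref{lower} use exact derivatives, the theorem also covers the two variants considered in \cite{LW}.

\begin{corollary}
The worst case has order $\Phi_p$ also when the gradient is exact, or when both derivatives are exact. In each case, \eqref{known} is sharp in both tolerances if and only if $p\ge5$.
\end{corollary}

\begin{remark}
Like \eqref{known}, Theorem \ref{main} concerns all sub-problem solvers that satisfy (A3), and a particular solver may be faster. In Lemma \ref{lower}(a), all but a fraction $O(\sqrt{\eg})$ of the steps are Cauchy points. In Lemma \ref{lower}(b), every step minimizes the model globally.
\end{remark}

\section{Application to joint diagonalization}

Equip $\St(r,d)=\{U\in\IR^{d\times r}:U^TU=I\}$ with the Frobenius metric and the QR retraction $R_U(\xi)=\mathrm{qf}(U+\xi)$, as in \cite{LW}. The JD problem \cite{TCA} is
\begin{equation}\label{JD}
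\min_{U\in\St(r,d)}f(U)=-\frac1n\sum_{i=1}^n\|\mathrm{diag}(U^TC_iU)\|_F^2 .
\end{equation}
We take the $C_i$ symmetric with $\|C_i\|_F\le1$. Then (A1) holds with $B$ independent of $n$ and of the data. Let $N_{r,d}(\eg,\eH)$ be the largest number of iterations over all $n$, all such data, all initial points and all runs that satisfy (A2)--(A3).

\begin{lemma}\label{real}
Let $Q(v)=\langle vv^T,\mathcal Q[vv^T]\rangle$ be a quartic form on $\IR^d$, where $\mathcal Q$ is a self-adjoint operator on symmetric matrices with $\|\mathcal Q\|\le b$. Put $n=d(d+1)/2$ and $f_Q(U):=\sum_{j=1}^rQ(Ue_j)$. Then $(f_Q-rb)/(2nb)$ is of the form \eqref{JD}.
\end{lemma}

\begin{proof}
Let $(\lambda_i,E_i)_{i\le n}$ be orthonormal eigenpairs of $\mathcal Q$, and set $C_i=\sqrt{(b-\lambda_i)/(2b)}\,E_i$. Then $\sum_i(v^TC_iv)^2=(b|v|^4-Q(v))/(2b)$. Sum this over the columns of $U$.
\end{proof}

Every quartic form has such a representation. Moreover, a run with exact derivatives is unchanged when $f,\sigma_0,\eg,\eH$ are multiplied by a common positive factor. So for lower bounds we may work with $f_Q$.

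The next lemma is a known type of semialgebraic Sard estimate; compare \cite{Yom,DK}.

\begin{lemma}\label{semi}
There is $A=A(r,d)$ such that, for every polynomial $f$ of degree at most four and every $t>0$, the set $f(\{U\in\St(r,d):\|\grad f(U)\|\le t\})$ is covered by $A$ intervals of length $2drt$.
\end{lemma}

\begin{proof}
We use semialgebraic choice and $C^1$ cell decomposition \cite{vdD}. For each value $y$ in the set, choose $U(y)$ with $f(U(y))=y$ and $\|\grad f(U(y))\|\le t$. The choice can be made semialgebraic jointly in $y$, $t$ and the coefficients of $f$. The set then splits into at most $A(r,d)$ points and open intervals, on each of which every entry of $U(y)$ is $C^1$ and monotone. On such an interval,
\[
1=\langle\grad f(U(y)),U'(y)\rangle\le t\sum_{i,j}|U'_{ij}(y)| .
\]
The entries lie in $[-1,1]$, so integration bounds the length of the interval by $2drt$.
\end{proof}

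\begin{theorem}[sharp complexity for joint diagonalization]\label{jd}
Fix $r\le d$. For all $\eg,\eH\in(0,1)$,
\[
N_{r,d}(\eg,\eH)\le C(\eg^{-1}+\eH^{-3/2}).
\]
If $r\ge7$, then $N_{r,d}(\eg,\eH)\asymp\eg^{-1}+\eH^{-3/2}$ for all small $\eg,\eH$. The lower bound is attained with exact derivatives, by runs that always take the better of the Cauchy point and an eigenpoint along an exact leftmost eigenvector.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $t_0=\omega^{3/2}\ge\tau$. By Lemma \ref{dec}, successful iterations have $D_k\ge c\max\{t_0^2,\|g_k\|^2\}$. By Lemma \ref{semi}, $O(1/t_0)$ of them have $\|g_k\|\le t_0$. Likewise, for $t=2^it_0\le C$, only $O(1/t)$ have $t<\|g_k\|\le2t$. The sum is $O(1/t_0)$.

\emph{The instance.} Split $\{1,\dots,r\}$ into the blocks $\{1,2\}$, $\{3,4\}$, $\{5,6,7\}$ and singletons. Let $Q_0(v)=\sum_I(\sum_{i\in I}v_i^2)^2$, where $I$ runs over the blocks. For $t,\mu\in[0,1]$ and a large constant $a$, put
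\begin{align*}
Q(v)={}&-aQ_0(v)+v_1^2v_2^2+t\,v_3^2v_4^2+2v_5^2v_7^2+\tfrac12v_6^2v_7^2-4v_5v_6v_7^2\\
&-\mu(v_5^2v_6^2+v_5^2v_7^2+v_6^2v_7^2),
\end{align*}
and let $f=f_Q$. Let $\mathcal N\cong SO(2)\times SO(2)\times SO(3)$ consist of the block-diagonal $U$ with these three blocks, with singleton blocks equal to $1$, and with the last $d-r$ rows zero.

Changing the signs of both the rows and the columns of one block is an isometry that preserves $f$. The manifold $\mathcal N$ is a component of the common fixed set of these isometries. Hence $\mathcal N$ is totally geodesic, $\grad f$ is tangent to it, and $\Hess f$ preserves its tangent and normal spaces.

Along a curve leaving $\mathcal N$ with normal velocity $\xi$, we have $f_{Q_0}=r-2s^2\|\xi\|^2+O(s^3)$ at time $s$. So for large $a$, independent of $t$ and $\mu$, the Hessian of $f$ is positive definite on the normal spaces.

Let $\phi_1,\phi_2$ be the two rotation angles and $V\in SO(3)$ the third block. Up to a constant,
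\[
f|_{\mathcal N}=-\tfrac14\cos4\phi_1-\tfrac t4\cos4\phi_2+F(V).
\]
Write $V=\exp X$, where $X$ is skew with $X_{13}=x$, $X_{23}=y$, $X_{12}=z$. Expanding the exponential gives, up to $O(\|X\|^4)$,
\[
\sum_jV_{ij}^2V_{i'j}^2=2X_{ii'}^2\quad(i\ne i'),\qquad \sum_jV_{1j}V_{2j}V_{3j}^2=xy+\tfrac32z(y^2-x^2).
\]
Therefore
\[
F(\exp X)=(2x-y)^2-\mu\|X\|_F^2+6z(x^2-y^2)+O(\|X\|^4).
\]
So $V=I$ is a critical point of $F$, with least Hessian eigenvalue $-2\mu$. A unit eigenvector is the matrix $X_*$ with $(x,y,z)=(1,2,-1)/\sqrt{12}$. Since $\mathrm{qf}(I+sX_*)=\exp(sX_*+O(s^2))$, for small $s>0$ we get
\begin{equation}\label{fold}
F(\mathrm{qf}(I+sX_*))=-\mu s^2+\tfrac{\sqrt3}4s^3+O(\mu s^3+s^4).
\end{equation}

\emph{Cauchy steps.} On the totally geodesic torus $\mathcal T=\{V=I\}\subset\mathcal N$, the gradient is tangent to $\mathcal T$. The QR retraction maps $T\mathcal T$ into $\mathcal T$. Thus Cauchy steps for $f$ and for $f|_{\mathcal T}$ coincide. The Hessian of $f|_{\mathcal T}$ has eigenvalues $2\cos4\phi_1$ and $2t\cos4\phi_2$.

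Start at $(\phi_1,\phi_2)=(t,\pi/16)$. Apply Lemma \ref{zig} on $\mathcal T$ with $\beta=t$ and with $e$ in the $\phi_1$ direction. Take $L\ge\sigma_0$ so large that both cosines exceed $1/2$ on the ball. For small $t$, we obtain $\lfloor c/t\rfloor$ successful Cauchy steps, along which
\begin{equation}\label{cd}
\|g_k\|\asymp t,\qquad c_1t^2\le-m_k(\eta_k^C)\le c_2t^2,\qquad \lambda_{\min}(\Hess f(x_k))=-2\mu .
\end{equation}
The constants do not depend on $t$, on $\mu$, or on the parameters $\sigma_k\le\sigma_0$. Taking $\mu=0$ and $t=C\eg$ gives a run of length at least $c/\eg$.

\emph{Eigenpoints.} Now take $\mu=\eH$ and $t=M\mu^{3/2}$, with a constant $M$ to be chosen. At the points above, the algorithm cannot stop. The vector $\eta_k^E=(2\mu/\sigma_k)X_*$ is an eigenpoint, and $-m_k(\eta_k^E)=4\mu^3/(3\sigma_k^2)$. By \eqref{cd}, it is strictly better than the Cauchy point only if $\sigma_k<\sigma_+$, and it is so whenever $\sigma_k<\sigma_-$, where
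\[
\sigma_+:=\frac2{M\sqrt{3c_1}},\qquad \sigma_-:=\frac2{M\sqrt{3c_2}} .
\]
Fix $M$ so that $\sigma_+\le\min\{\sqrt3/4,\sigma_0/\gamma\}$.

We claim that $\sigma_k$ stays in $[\sigma_-/\gamma,\sigma_0]$ and that every eigenpoint taken is rejected. If the Cauchy point is taken, then $\sigma_k\ge\sigma_-$ and the step succeeds, so the range is preserved. If the eigenpoint is taken, its length $s=2\mu/\sigma_k$ is $O(\mu)$. By \eqref{fold}, it changes $f$ by
\[
s^3\big(\tfrac{\sqrt3}4-\tfrac12\sigma_k+O(\mu)\big)>0 .
\]
It is rejected, and $\sigma_{k+1}\le\gamma\sigma_+\le\sigma_0$. This proves the claim. The run therefore performs all $\lfloor c/t\rfloor\asymp\eH^{-3/2}$ Cauchy steps.
\end{proof}

\begin{remark}
The model does not distinguish $X_*$ from $-X_*$. The last run always uses $X_*$, which the definition of an eigenpoint permits.
\end{remark}

It remains to see how the gain depends on $d$. The next construction adapts the angle doubling in Nesterov's Chebyshev--Rosenbrock function; see \cite{Jar}.

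\begin{theorem}[matrices of logarithmic size]\label{logdim}
There is a constant $C$ such that, for every small $\eg$, some $d\le C\log(1/\eg)$ satisfies
\[
N_{1,d}(\eg,\eH)\ge\eg^{-2}\log^{-C}(1/\eg)\qquad\forall\,\eH\in(0,1).
\]
The run uses exact derivatives. In particular, the constant in Theorem \ref{jd} for $r=1$ is not bounded by any subexponential function of $d$.
\end{theorem}

\begin{proof}
Let $l$ be large, $d=2l+1$ and $\lambda=2^{1-l}$. In this proof, $O^*(b)$ means at most $l^Cb$ in size, and $\Omega^*(b)$ means at least $l^{-C}b$, with $C$ independent of $l$. Write a point of the sphere $\St(1,d)$ as $(v_0,z_1,\dots,z_l)\in\IR\times\mathbb C^l$, and put
\[
f=\sum_{i\le l}(|z_i|^2-v_0^2)^2+\sum_{i<l}|v_0z_{i+1}-z_i^2|^2+a\,v_0^3\operatorname{Re}z_1 ,
\]
where $a\in(0,1)$ is chosen below. This is a quartic form, and the factor $2nb$ in Lemma \ref{real} is $O^*(1)$. It therefore suffices to treat $f$, with $\sigma_0=O^*(1)$.

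\emph{Coordinates.} Write $z_i=\varrho_ie^{\mathrm i\theta_i}$ and $v_0=(1-|\varrho|^2)^{1/2}$. Use the local coordinates $(w,s)$, where
\[
s=\theta_l,\qquad \delta_i=\theta_{i+1}-2\theta_i,\qquad w=\big((\varrho_i-(l+1)^{-1/2})_{i\le l},\,(\delta_i)_{i<l}\big).
\]
Then $\theta_i=2^{i-l}s-\sum_{j\ge i}2^{i-j-1}\delta_j$. Hence $f=F(w,\lambda s)$ with
\[
F(w,\vartheta)=F_0(w)+a\,v_0^3\varrho_1\cos\Big(\vartheta-\sum_j2^{-j}\delta_j\Big).
\]
For $|w|\le l^{-2}$, the metric, its inverse, $F$, and their derivatives up to order three are $O^*(1)$. Also $R_x\eta=x+\eta+O^*(|\eta|^2)$ for the small steps used below.

The metric does not depend on $s$. So $\nabla_{\partial_s}\partial_s=-\frac12\grad\Psi$, where
\[
\Psi:=\|\partial_s\|^2=\sum_i4^{i-l}\varrho_i^2 .
\]
The vector $\grad\Psi$ has only $\varrho$-components and has norm $\Omega^*(1)$. The vector $\grad s$ has only angular components.

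\emph{A long valley.} The function $F_0$ is a sum of squares that vanishes at $w=0$. Its Hessian there has least eigenvalue $\Omega^*(1)$. Indeed, the first sum in $f$ controls $\varrho$, and the second is at least $\sum_i(v_0\varrho_{i+1}\sin\delta_i)^2$. Thus $F_0$ is $\Omega^*(1)$-strongly convex on a ball of radius $\Omega^*(1)$.

Take $a=l^{-C}$ with $C$ large. Then $F(\cdot,\vartheta)-\lambda\Psi$ is also $\Omega^*(1)$-strongly convex on that ball and has an interior minimizer $w(\vartheta)$. The implicit function theorem gives $w'=O^*(1)$. Consider the points $x(s)=(w(\lambda s),s)$ with $\lambda s\in[\pi/4,\pi/2]$. At these points $-F_\vartheta=\Omega^*(1)$ and
\[
g:=\grad f=\lambda(\grad\Psi+F_\vartheta\grad s).
\]
So $\|g\|=O^*(\lambda)$, and the $w$-component of $g$ has size $\Omega^*(\lambda)$.

The $ww$-block of $\Hess f$ is $F_{ww}+O^*(\lambda)$, and the mixed block is $O^*(\lambda)$. The remaining entry is
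\[
\Hess f(\partial_s,\partial_s)=\lambda^2F_{\vartheta\vartheta}+\tfrac12\lambda\|\grad\Psi\|^2=\Omega^*(\lambda).
\]
The Schur complement is positive for large $l$, so $\Hess f$ is positive definite. Moreover $\langle\Hess f[g],g\rangle=\Omega^*(\lambda^2)$, and hence
\[
-m(\eta^C)\le\frac{\|g\|^4}{2\langle\Hess f[g],g\rangle}=O^*(\lambda^2).
\]

\emph{The run.} Let $M$ be a fixed power of $l$, and step from $x(s)$ to $x(s+M\lambda)$. The corresponding tangent vector is $\eta=(0,M\lambda)+O^*(\lambda^2)$. Both the model and $f$ decrease by $M|F_\vartheta|\lambda^2+O^*(\lambda^3)$. If $M$ is a sufficiently high power of $l$, the step satisfies (A3) and is successful for large $l$. This produces $\Omega^*(\lambda^{-2})$ iterations with gradient norm $\Omega^*(\lambda)$. Finally, choose the largest $l$ for which this lower bound on the gradient norm, after the scaling of Lemma \ref{real}, exceeds $\eg$.
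\end{proof}

\end{document}
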